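# The Square-Root Barrier in Bipartite Ranking with Convex Losses on Lists of Fixed Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In bipartite ranking, a scorer with balanced logistic regret $\varepsilon$ has rank regret $O(\sqrt\varepsilon)$. One might expect a convex loss on pairs or lists of examples to achieve a better rate. We show that it cannot. Consider any nonnegative loss on lists of $k$ examples that is jointly convex in the per-instance predictions, scaled so that some constant prediction has risk at most 1. For every $\varepsilon\le1$, such a loss permits rank regret $\Omega(\sqrt\varepsilon/k^2)$ at surrogate regret $\varepsilon$. The predictions may have any dimension and be decoded in any way, and no smoothness is assumed. For fixed $k$, the univariate logistic loss is therefore worst-case optimal up to a constant.

Growing lists, however, do help. We give a convex loss, computable in time $O(k\log k)$, whose rank regret under balanced sampling is $O(\varepsilon+\sqrt{\varepsilon/k})$. In bounds of this form, the factor $1/\sqrt k$ is optimal among convex Lipschitz losses on scores in $[0,1]$ whose labels interact weakly.

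## 1. Introduction

The quality of a bipartite ranking is measured by the rank loss $1-\mathrm{AUC}$, which is defined on pairs of instances. Kotłowski et al. (2011) asked what is lost by ignoring the pairs and minimizing a univariate loss. They bounded the rank regret by a constant times the square root of the balanced exponential or logistic regret, and Agarwal (2014) extended the bound to strongly proper losses. These results do not say whether training on pairs would give a better guarantee.

There are reasons to think that it would. In classification, the square root disappears when the logistic loss is replaced by the hinge loss (Bartlett et al., 2006). More generally, every prediction problem with finitely many labels and decisions has a consistent polyhedral surrogate in sufficiently high dimension (Finocchiaro et al., 2019), and such surrogates have linear regret bounds (Frongillo & Waggoner, 2021). For the AUC, the obvious candidate fails: the pairwise hinge loss is inconsistent, while the known bounds for the pairwise exponential and logistic losses again contain a square root (Gao & Zhou, 2015).

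Existing lower bounds do not exclude other candidates. They concern single-example losses that are smooth and locally strongly convex (Frongillo & Waggoner, 2021), or probability estimation with proper losses (Bao & Takatsu, 2024). The impossibility results of Duchi et al. (2010) concern consistency for general preference data, whereas consistency is easy in the bipartite case.

This paper addresses the following question: Is the square root the price of using a univariate loss, or the price of using a convex one? We show that it is the price of convexity, as long as predictions are made per instance and lists have bounded length (Section 3). We then show that lists of length $k$ reduce the square-root term by a factor $\sqrt k$, and that this factor is optimal for real scores under a weak interaction condition (Section 4).

## 2. Setting and Problem Statement

Let $P$ be a distribution on $X\times Y$, where $Y=\{-1,1\}$, and let $\eta(x)=P(y=1\mid x)$. The rank loss depends only on the class-conditional distributions, and a balanced risk is an ordinary risk under equal priors. We therefore assume $P(y=1)=1/2$ throughout. This only strengthens our lower bounds. For the upper bound, it means that examples are sampled with the classes balanced.

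### 2.1. Ranking

A *ranker* is an antisymmetric function $r:X\times X\to\{-1,0,1\}$. Its rank loss is the probability of misordering a positive and a negative instance, with ties counting one half. For independent $x,x'$,

$$L_{\rm rank}(r)=2\,\mathbb E\big[\eta(x)(1-\eta(x'))(1-r(x,x'))\big].\tag{1}$$

By antisymmetry, this equals $\frac12-\mathbb E[(\eta(x)-\eta(x'))\,r(x,x')]$. The excess over the best ranker, or *rank regret*, is therefore

$$\mathrm{Reg}_{\rm rank}(r)=2\,\mathbb E\big[(\eta(x)-\eta(x'))_+\,(1-r(x,x'))\big].\tag{2}$$

### 2.2. Problem Statement

A *convex surrogate of length $k$* consists of:

- a convex set $\mathcal A$ of predictions in a real vector space;
- an antisymmetric decoder $d:\mathcal A\times\mathcal A\to\{-1,0,1\}$;
- a loss $\ell:\mathcal A^k\times Y^k\to[0,\infty]$ that is convex on $\mathcal A^k$ for every label vector.

A predictor $c:X\to\mathcal A$ defines the ranker $d(c(x),c(x'))$, whose rank regret we write as $\mathrm{Reg}_{\rm rank}(c)$. Its surrogate risk and regret are

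$$L_\ell(c)=\mathbb E\,\ell\big(c(x_1),\dots,c(x_k);y_1,\dots,y_k\big),\qquad \mathrm{Reg}_\ell(c)=L_\ell(c)-\inf_{c'}L_\ell(c'),$$

where the examples are drawn independently from $P$. A *scorer* is a real-valued predictor decoded by $d(s,s')=\mathrm{sgn}(s-s')$.

Convex margin losses have length 1. The objectives of the ranking SVM and RankBoost have length 2 and vanish on pairs with equal labels. Listwise softmax losses are examples of greater length.

Since regret scales with the loss, we call a surrogate *normalized* if some constant predictor has risk at most 1. This does not depend on $P$, and it can be arranged by rescaling whenever some constant has finite risk. The logistic loss is normalized and satisfies

$$\mathrm{Reg}_{\rm rank}(c)\le2\sqrt{\mathrm{Reg}_{\log}(c)}\tag{3}$$

(Kotłowski et al., 2011, Theorem 4.1). We ask how far (3) can be improved by a normalized convex surrogate of length $k$.

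## 3. The Case of Short Lists

We construct distributions in which a binary feature $\sigma$ changes $\eta$ by order $\delta$. Ignoring $\sigma$ costs order $\delta$ in rank loss. The task is to show that it costs only order $\delta^2$ in any convex loss.

The idea is to turn a predictor that exploits $\sigma$ into two predictors that ignore it, one for each of two nearby distributions. The benefit of $\sigma$ is then controlled by a second difference of the Bayes risk, which is small on average. For $k\ge2$, the natural conversion correlates the feature $\sigma$ of one example with the labels of the others. We cancel these correlations using an exchangeable pair of the kind introduced by Stein (1986).

### 3.1. Comparing Bayes Risks

Fix an integer $n\ge1$ and put

$$\beta=\frac1{6n^2},\qquad\lambda=1-\beta,\qquad\delta=\frac1{30nk^2},\qquad\gamma=\frac1{2k},\qquad h=\frac{\delta}{\gamma\lambda}.$$

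Note that $\delta\le h$ and $kh\le0.08/n$.

Let $\mu$ be the equal mixture of the uniform distributions on $\{-1,1\}$ and on the grid $\{j/n:|j|\le n\}$. Then $\mu(\pm1)\ge1/4$, and every grid point has mass at least $1/(6n)$. An instance is a pair $x=(z,\sigma)$ of a grid point and a sign, and

$$P_{t,\delta}(z,\sigma,y)=\tfrac14\,\mu(z)\big(1+(t+\delta\sigma)zy\big).$$

The priors are equal because $\mu$ is symmetric.

Let $V(t,\delta)$ be the infimum of $L_\ell$ under $P_{t,\delta}$. Let $V(t)$ be the infimum over predictors that ignore $\sigma$, which does not depend on $\delta$. For a normalized surrogate,

$$0\le V(t,\delta)\le V(t)\le1.$$

The function $V(t)$ is continuous for $|t|<1$, since a small change in $t$ multiplies all list probabilities by factors close to 1.

**Lemma 3.1.** *There is an exchangeable pair $(Z,Z')$ with marginals $\mu$ such that $|Z-Z'|\le1/n$ and $\mathbb E[Z\mid Z']=\lambda Z'$.*

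*Proof.* Let $F(z)=\sum_{w>z}\mu(w)w$, which lies in $[0,1/2]$ by the symmetry of $\mu$. For adjacent grid points $z$ and $z+1/n$, give each of the two ordered pairs probability $\beta nF(z)$. This uses at most $\beta n=1/(6n)$ of the mass of any point. Put the remaining mass on the diagonal. Then

$$\mathbb E\big[(Z-Z')\mathbb 1[Z'=z]\big]=\beta\big(F(z)-F(z-1/n)\big)=-\beta\mu(z)z.\qquad\square$$

**Lemma 3.2.** *For every normalized convex surrogate of length $k$ and every $t\in[0,1/2]$,*

$$\frac{V(t+h)+V(t-h)}2\le(1+24k^2h^2)\,V(\lambda t,\delta).\tag{4}$$

*Proof.* In this proof, expectations refer to independent copies $(Z_i,Z_i')$ of the pair in Lemma 3.1 and independent uniform signs $\sigma_i,y_i$, for $i\le k$. The variables $\xi_i=Z_i-\lambda Z_i'$ satisfy

$$\mathbb E[\xi_i\mid Z_i']=0,\qquad\mathbb E[\xi_i\mid Z_i]=(1-\lambda^2)Z_i,\qquad|\xi_i|\le\frac7{6n}.\tag{5}$$

Define

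$$H=\frac{\delta}{1-\lambda^2}\sum_{i\ne j}\frac{\sigma_j\,\xi_i\,y_i}{1+tZ_i'y_i},\qquad C_\pm=1\pm\gamma\sum_j\sigma_j-H.$$

Since $1-\lambda^2\ge\beta$, we have $|H|\le14nk^2\delta<1/2$. Hence $0\le C_\pm\le2$.

Condition on all $Z_i'$ and $y_i$, and fix an index $j$. Every term of $H$ contains a factor of conditional mean zero whose index differs from $j$. Integrating out $(Z_i,\sigma_i)$ for all $i\ne j$ therefore turns $C_\pm$ into $1\pm\gamma\sigma_j$. Thus $C_\pm$ is a conditional probability density, and its one-example marginals do not depend on the labels.

Given a predictor $c(z,\sigma)$, define

$$c_\pm(z)=\mathbb E\big[(1\pm\gamma\sigma_1)\,c(Z_1,\sigma_1)\mid Z_1'=z\big]\in\mathcal A.$$

Under $C_\pm$, the vector $(c(Z_j,\sigma_j))_j$ has conditional mean $(c_\pm(Z_j'))_j$. Write $\ell_c=\ell((c(Z_j,\sigma_j))_j;y)$ and $M_s=\prod_i(1+sZ_i'y_i)$. Jensen's inequality gives

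$$V(t\pm h)\le\mathbb E\big[M_{t\pm h}\,\ell((c_\pm(Z'_j))_j;y)\big]\le\mathbb E[M_{t\pm h}C_\pm\,\ell_c].$$

The left-hand side of (4) is therefore at most $\mathbb E[W\ell_c]$, where

$$W=\tfrac12(M_{t+h}C_++M_{t-h}C_-).$$

It remains to compare $W$ with the density of a list from $P_{\lambda t,\delta}$. We use the elementary bound

$$\Big|\prod_i(1+a_i)-1-\sum_ia_i\Big|\le\Big(\sum_i|a_i|\Big)^2\qquad\text{when }\sum_i|a_i|\le1.\tag{6}$$

Let $b_i'=Z_i'y_i/(1+tZ_i'y_i)$. Then $|b'_i|\le2$ and $M_{t\pm h}=M_t\prod_i(1\pm hb_i')$, so

$$W\le M_t\Big(1-H+\gamma h\sum_{i,j}\sigma_jb_i'+8k^2h^2\Big).$$

Now condition on all $Z_i,\sigma_i,y_i$, which determine $\ell_c$. Put

$$M=\prod_i(1+\lambda tZ_iy_i),\qquad b_i=\frac{Z_iy_i}{1+\lambda tZ_iy_i}.$$

The $Z_i'$ are conditionally independent with means $\lambda Z_i$. Together with (5), this shows that

$$M_t,\qquad M_tb_i',\qquad\frac{M_t\,\xi_iy_i}{1+tZ_i'y_i}$$

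have conditional expectations $M$, $\lambda Mb_i$ and $(1-\lambda^2)Mb_i$, respectively. Since $\gamma h\lambda=\delta$, the terms with $i\ne j$ cancel:

$$\begin{aligned}\mathbb E[W\mid Z,\sigma,y]&\le M\Big(1+\delta\sum_j\sigma_jb_j+8k^2h^2\Big)\\&\le(1+24k^2h^2)\,M\prod_j(1+\delta\sigma_jb_j).\end{aligned}$$

The second step uses (6), $\delta\le h$, and the fact that the last product is at least $1/2$.

Finally, $M\prod_j(1+\delta\sigma_jb_j)=\prod_j(1+(\lambda t+\delta\sigma_j)Z_jy_j)$ is the density of a list from $P_{\lambda t,\delta}$. As $\ell_c\ge0$, we obtain $\mathbb E[W\ell_c]\le(1+24k^2h^2)L_\ell(c)$, with the risk taken under that distribution. Taking the infimum over $c$ proves (4). □

### 3.2. Regret Bound

**Theorem 3.1.** *For every normalized convex surrogate of length $k$ and every $\varepsilon\in(0,1]$, there are a finitely supported distribution with equal priors and a predictor $c$ such that*

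$$\mathrm{Reg}_\ell(c)\le\varepsilon\qquad\text{and}\qquad\mathrm{Reg}_{\rm rank}(c)\ge\frac{\sqrt\varepsilon}{1400\,k^2}.$$

*Proof.* Take $n=\lceil\sqrt{3/\varepsilon}\,\rceil\le2.74/\sqrt\varepsilon$. We average over $t$ with the weight $\phi(t)=(\frac14-|t-\frac14|)_+$, whose integral is $1/16$. Changing variables and using $0\le V\le1$, we get

$$\int\phi(t)\Big[V(t)-\frac{V(t+h)+V(t-h)}2\Big]dt=\int V(t)\Big[\phi(t)-\frac{\phi(t+h)+\phi(t-h)}2\Big]dt\le h^2,$$

because the last bracket is at most $(h-|t-\frac14|)_+$. Similarly,

$$\int\phi(t)\,[V(\lambda t)-V(t)]\,dt=\int V(t)\Big[\frac{\phi(t/\lambda)}\lambda-\phi(t)\Big]dt\le\beta,$$

because this bracket vanishes outside $[0,1/2]$ and is at most $\frac34(1/\lambda-1)$ there.

Hence some $t\in[0,1/2]$ satisfies

$$V(\lambda t)-\frac{V(t+h)+V(t-h)}2\le16(h^2+\beta).$$

By Lemma 3.2,

$$V(\lambda t)-V(\lambda t,\delta)\le16\beta+40k^2h^2<\frac3{n^2}\le\varepsilon.$$

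Under $P_{\lambda t,\delta}$, there is thus a predictor $c$ that ignores $\sigma$ and has regret at most $\varepsilon$.

Any decoder ties the instances $(z,1)$ and $(z,-1)$, since they receive the same prediction. For $z=\pm1$, each of them has mass at least $1/8$, and their values of $\eta$ differ by $\delta$. By (2),

$$\mathrm{Reg}_{\rm rank}(c)\ge\frac\delta{16}=\frac1{480\,nk^2}\ge\frac{\sqrt\varepsilon}{1400\,k^2}.\qquad\square$$

In particular, no normalized convex pairwise loss improves on (3) by more than an absolute constant. This holds even if the loss is designed for one particular $\varepsilon$.

Convexity is essential, since the rank loss itself is a loss of length 2. So is the use of per-instance predictions: the hinge loss of an unrestricted function of pairs has a linear regret bound, by the result for classification (Bartlett et al., 2006). The next section shows that the bound on the list length is essential as well.

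## 4. Losses on Long Lists

Let $\Pi_k$ be the convex hull of all permutations of $\frac1{2k}(1,2,\dots,k)$. For scores $s\in[0,1]^k$, define

$$\ell_k(s;y)=\frac1k\Big(\mathrm{dist}(s,\Pi_k)^2-\sum_{i:\,y_i=1}s_i\Big)+\frac34,\tag{7}$$

where the distance is Euclidean. For $k=1$, this is a squared loss up to a term that depends only on the label.

Write $\pi$ for the projection of $s$ onto $\Pi_k$, and let $\theta=s-\pi$. The projection can be computed in time $O(k\log k)$ by sorting and isotonic regression (Blondel et al., 2020). The loss is convex, with partial derivatives $(2\theta_i-\mathbb 1[y_i=1])/k$. It is nonnegative because $\theta_i^2-\theta_i\ge-1/4$ and $0\le\pi_i\le1/2$. It is normalized because $\Pi_k$ contains a constant vector.

Formula (7) makes sense on $\mathbb R^k$, and the derivatives show that clipping scores to $[0,1]$ never increases it. By Jensen's inequality, randomizing a scorer independently for each example does not improve on its mean. Thus bounded randomized scorers cannot go below the Bayes risk, and we may use them as comparators.

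Losses built from projections were studied by Blondel (2019). Cao et al. (2025) obtained linear regret bounds for discrete prediction by adding a strongly convex term to the negative Bayes risk and taking the conjugate, and (7) is a loss of that type. In their setting, a whole list would be one instance, so a score could depend on the other members of its list. Here each instance must receive the same score in every list, which requires a different analysis.

### 4.1. Regret Bound

The key property of (7) is that it is almost affine in any score that is close to many others.

**Lemma 4.1.** *Let $J$ be a bounded open interval, and fix $s_2,\dots,s_k$, of which $N-1$ lie in $J$. Then $s_1\mapsto\theta_1$ is Lipschitz on $J$ with constant $1/\max\{1,N-8k|J|\}$.*

*Proof.* Let $T(q)=q(q+1)/(4k)$. Any $q$ coordinates of a point of $\Pi_k$ sum to at least $T(q)$. The projection $\pi$ maximizes $\langle\theta,\cdot\rangle$ over $\Pi_k$, so by the rearrangement inequality equality holds on every set of the form $\{i:\theta_i\le b\}$.

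Let $p$ and $q$ be the numbers of indices with $\theta_i<\theta_1$ and $\theta_i\le\theta_1$, and let $S=\{i:\theta_i=\theta_1\}$. It follows that

$$\theta_1=\frac{\sum_{i\in S}s_i-T(q)+T(p)}{|S|},\qquad\frac{p+1}{2k}\le\pi_1\le\frac q{2k}.\tag{8}$$

Suppose that $u\ge1$ indices have $s_i\in J$ and $\theta_i>\theta_1$. Each satisfies $\pi_i-\pi_1<s_i-s_1<|J|$. On the other hand, their $\pi_i$ have average at least

$$\frac{T(q+u)-T(q)}u\ge\frac q{2k}+\frac u{4k}.$$

Hence $u\le4k|J|$.

Likewise, suppose that $u\ge1$ indices have $s_i\in J$ and $\theta_i<\theta_1$. They satisfy $\pi_1-\pi_i<|J|$, and their $\pi_i$ have average at most $(T(p)-T(p-u))/u\le\frac{p+1}{2k}-\frac u{4k}$. Again $u\le4k|J|$.

Therefore $|S|\ge\max\{1,N-8k|J|\}$. By (8), the continuous function $s_1\mapsto\theta_1$ agrees at each point of $J$ with one of finitely many affine functions, whose slopes $1/|S|$ obey the claimed bound. □

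This allows us to spread out clusters of scores at little cost. The construction follows the Calderón–Zygmund and Whitney decompositions.

**Lemma 4.2.** *For every scorer $c:X\to[0,1]$ and every $t\in(0,1]$, one can add bounded symmetric noise to $c$, with scale depending on $c(x)$, so that the resulting score $\tilde c(x)$ has density at most $192/t$ and*

$$L_{\ell_k}(\tilde c)\le L_{\ell_k}(c)+\frac{t^2}{2048\,k}.$$

*Proof.* Let $\nu$ be the law of $c(x)$, and let $O$ be the union of all open intervals $I$ with $\nu(I)>64|I|$. A compact subinterval of a component $J$ of $O$ is covered by finitely many such intervals, with no point in more than two. Hence $w_J:=\nu(J)\ge32|J|$, and so $\sum_J|J|\le1/32$.

Put $e(a)=\mathrm{dist}(a,\mathbb R\setminus O)$ and

$$\tilde c=c+\tfrac t2\,e(c)\,\zeta,$$

where $\zeta$ is independent and uniform on $[-1,1]$. A score outside $O$ does not move. A score in $J$ stays in $J$ and moves by at most $t|J|/4$.

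We first bound the density. Every interval $I$ that meets $\mathbb R\setminus O$ has $\nu(I)\le64|I|$, so outside $O$ the density is at most 64. A point $b\in O$ can be reached only from points $a$ with $|a-b|\le e(a)/2$. Since $e$ is 1-Lipschitz, these satisfy $e(a)\ge\frac23e(b)$ and $|a-b|\le e(b)$. The interval $[b-e(b),b+e(b)]$ meets $\mathbb R\setminus O$, so its mass is at most $128\,e(b)$. The density at $b$ is therefore at most

$$\frac{128\,e(b)}{\frac23\,t\,e(b)}=\frac{192}t.$$

To bound the risk, add the noise to one member of the list at a time. This never changes the number of scores in a component. Given that the current member lies in $J$, that number is $N=1+\mathrm{Bin}(k-1,w_J)$. Chebyshev's inequality gives $\Pr(N<kw_J/2)\le4/(kw_J)$. Also $8k|J|\le kw_J/4$. The Lipschitz constant $\Lambda$ in Lemma 4.1 thus has conditional mean at most $8/(kw_J)$.

The derivative of the loss in the current score is $(2\Lambda/k)$-Lipschitz on $J$. Mean-zero noise therefore raises the expected loss by at most $(\Lambda/k)(t|J|/4)^2$. Summing over the $k$ members gives a total of at most

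$$\sum_Jw_J\cdot\frac8{kw_J}\cdot\frac{t^2|J|^2}{16}\le\frac{t^2}{2048\,k}.\qquad\square$$

**Theorem 4.1.** *For every $k\ge1$, every distribution with equal priors and every scorer $c:X\to[0,1]$,*

$$\mathrm{Reg}_{\rm rank}(c)\le\max\Big\{3072\,\mathrm{Reg}_{\ell_k}(c),\ 68\sqrt{\mathrm{Reg}_{\ell_k}(c)/k}\Big\}.$$

*Proof.* Let $\varepsilon=\mathrm{Reg}_{\ell_k}(c)$ and take $\tilde c$ from Lemma 4.2. The difference of two independent symmetric noises is symmetric. Hence, if $c(x)\le c(x')$, then $\mathbb E[1-\mathrm{sgn}(\tilde c(x)-\tilde c(x'))]\ge1$. By (2),

$$\mathrm{Reg}_{\rm rank}(\tilde c)\ge\tfrac12\mathrm{Reg}_{\rm rank}(c).$$

Write $\tilde c=Q(\tilde U)$, where $Q$ is the quantile function of $\tilde c$ and $\tilde U$ is uniform on $[0,1]$. Let $U$ be the quantile rank of $\eta(x)$, with ties broken at random. Then $U$ is also uniform, and it ranks optimally.

By (1), any randomized scorer $U'$ with uniform law has rank loss $\frac32-4\,\mathbb E[\eta U']$. Thus

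$$\mathrm{Reg}_{\rm rank}(\tilde c)=4\,\mathbb E[\eta\,(U-\tilde U)].$$

The scorer $c'=Q(U)$ has the same law as $\tilde c$, so the distance term of (7) has the same expectation for both. By the density bound, $Q(u)-tu/192$ is nondecreasing. The rearrangement inequality for this function gives

$$\begin{aligned}L_{\ell_k}(\tilde c)-L_{\ell_k}(c')&=\mathbb E\big[\eta\,(Q(U)-Q(\tilde U))\big]\\&\ge\frac t{192}\,\mathbb E[\eta\,(U-\tilde U)]\ \ge\ \frac t{1536}\,\mathrm{Reg}_{\rm rank}(c).\end{aligned}$$

The left-hand side is at most $\varepsilon+t^2/(2048k)$. Therefore, for all $t\in(0,1]$,

$$\mathrm{Reg}_{\rm rank}(c)\le\frac{1536\,\varepsilon}t+\frac{3t}{4k}.$$

Take $t=\min\{1,\sqrt{2048\,k\varepsilon}\}$, or let $t\to0$ if $\varepsilon=0$. □

Lists of length $k$ thus give a linear regret bound down to accuracy of order $1/k$, at a cost of $O(\log k)$ operations per example.

### 4.2. Dependence on the List Length

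Theorems 3.1 and 4.1 agree in $\varepsilon$ but not in $k$. We now show that Theorem 4.1 has the right dependence on $k$ within a class of losses on scores in $[0,1]$.

Let $\Delta_j(s;y)$ be $k$ times the change in the loss when $y_j$ is switched from $1$ to $-1$. We say that the labels *interact weakly* if, for all $j$ and all arguments,

$$|\Delta_j(s;y)-\Delta_j(s';y')|\le|s_j-s_j'|+\frac1k\sum_{i\ne j}\big(|s_i-s_i'|+\mathbb 1[y_i\ne y_i']\big).\tag{9}$$

This resembles the condition of Maurer & Pontil (2019), but it places no restriction on terms that depend only on the scores. The loss $\ell_k$ satisfies it, since there $\Delta_j=s_j$. So does the average over the list of any fixed Lipschitz univariate or pairwise loss, after scaling by a constant independent of $k$. Every Lipschitz loss satisfies it after some scaling, which may depend on $k$.

**Theorem 4.2.** *Let $\ell$ be a convex Lipschitz loss on scores in $[0,1]^k$ that satisfies (9). Suppose that $A\ge1$ and that*

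$$\mathrm{Reg}_{\rm rank}(c)\le A\,\mathrm{Reg}_\ell(c)+B\sqrt{\mathrm{Reg}_\ell(c)}\tag{10}$$

*for all scorers and all finitely supported distributions with equal priors. Then $B\ge10^{-5}/(A^2\sqrt k)$.*

*Proof.* In this proof, put

$$m=\lceil10A\rceil,\qquad\delta=\frac1{20000\,km^4},\qquad\tau=\frac1{4\sqrt k},\qquad h=\frac{12m\delta}\tau.$$

*Choice of the distribution.* Consider $m$ equally likely instances with conditional probabilities $\eta\in[0,1]^m$ and scores $a\in[0,1]^m$. Let $R(a,\eta)$ be the risk and $V(\eta)=\min_aR(a,\eta)$. Write $i_j$ for the instance in position $j$ of the list. Then $\partial R/\partial\eta_i=-D_i/m$, where

$$D_i(a,\eta)=\frac1k\sum_j\mathbb E[\Delta_j\mid i_j=i].$$

By (9),

$$|D_i(a,\eta)-D_i(a',\eta')|\le|a_i-a_i'|+\frac{\|a-a'\|_1+\|\eta-\eta'\|_1}m.\tag{11}$$

Let $v_i=e_i-e_{i+1}$, where the $e_i$ are unit vectors with indices modulo $m$. By (11), the derivative of $R$ along $v_i$ stays in a fixed interval of length $6/m$. The same is then true of the difference quotients of $V$.

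Draw $\eta=\eta^\circ+\sum_it_iv_i$, where $\eta_i^\circ=\frac14+\frac{2i-1}{4m}$ and the $t_i$ are independent and uniform on $[-\frac1{16m},\frac1{16m}]$. When the second difference of $V$ along $v_i$ with step $h$ is integrated over $t_i$, only two boundary intervals of length $h$ remain. Its mean is therefore at least $-8m\cdot h^2\cdot6/m$. So we can fix $\eta$ with

$$\frac1m\sum_i\big[V(\eta+hv_i)+V(\eta-hv_i)-2V(\eta)\big]\ge-48h^2.\tag{12}$$

The coordinates of $\eta$ lie in $[1/4,3/4]$, have mean $1/2$, and are at least $1/(4m)$ apart.

Split each instance $i$ into two equally likely instances $(i,\sigma)$, $\sigma=\pm1$, with conditional probabilities $\eta_i+\sigma\delta$. Write a risk minimizer for this distribution as $a_i+\sigma u_i$. By (10), it orders all $2m$ instances correctly. Hence $u_i>0$ and $\sum_iu_i\le1/2$.

The scorer $a$, which ignores $\sigma$, has rank regret at least $\delta/m$ by (2). We bound its surrogate regret $\varepsilon$.

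*Linearization.* Fix the indices $i_j$ and the labels of a list. Choose a subgradient $g$ at $\xi=0$ and write, for $\xi\in[-1,1]^k$,

$$\ell\big((a_{i_j}+\xi_ju_{i_j})_j;y\big)=\ell\big((a_{i_j})_j;y\big)+\langle g,\xi\rangle+\rho(\xi).$$

The remainder $\rho$ is convex and nonnegative, with $\rho(0)=0$. Let $g_j^\pm$ be $g_j$ for the list with $y_j$ set to $\pm1$, and define

$$G_i=\sum_j\mathbb E[g_j^--g_j^+\mid i_j=i],\qquad G=\frac1m\sum_iG_i.$$

Given the indices and labels, the signs $\sigma_j$ are independent. Their means are $\delta/\eta_{i_j}$ if $y_j=1$ and $-\delta/(1-\eta_{i_j})$ otherwise. It follows that $\mathbb E\langle g,\sigma\rangle=-\delta G$, so that

$$0\le\varepsilon=\delta G-\mathbb E\rho(\sigma).$$

Let $\bar\rho$ be the uniform average of $\rho$ over $\{-1,1\}^k$. Every sign vector has conditional probability at least $2^{-k}(1-4\delta)^k\ge2^{-k-1}$. Also, splitting the instances cannot raise the Bayes risk. Hence

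$$\varepsilon\le\delta G,\qquad\mathbb E\bar\rho\le2\delta G,\qquad R(a,\eta)\le V(\eta)+\delta G.\tag{13}$$

We also need that, for every set $S$ of positions and every position $j$,

$$\rho(\pm\tau\mathbf 1_S)\le\bar\rho,\qquad\rho(\pm\tau\mathbf 1_{\{j\}})\le2\tau\bar\rho.\tag{14}$$

For nonempty $S$, take a uniform sign vector $\sigma$ and replace it by $0$ unless $\sum_{j\in S}\sigma_j>0$. The expected value of $\rho$ is then at most $\bar\rho$. The mean of the vector is $b\mathbf 1_S$, where

$$b=\frac{\mathbb E\big|\sum_{j\in S}\sigma_j\big|}{2|S|}\ge\frac1{2\sqrt{3|S|}}\ge\tau$$

by Khintchine's inequality, and $b=1/2$ if $|S|=1$. Convexity gives $\rho(\tau\mathbf 1_S)\le(\tau/b)\bar\rho$. The negative sign is symmetric, so (14) holds.

*Moving one score.* Let $a^{i,\pm}=a\pm\tau u_ie_i$. The linear terms cancel in the sum of the two risks, so (13) and (14) give

$$R(a^{i,+},\eta)+R(a^{i,-},\eta)\le2V(\eta)+6\delta G.\tag{15}$$

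To compare $D_i(a^{i,\pm},\eta)$ with $D_i(a,\eta)$, first move only position $j$ in the $j$-th term of $D_i$. The linear parts contribute $\pm\tau G_i$. Each event specifying $i_j$ and $y_j$ has probability at least $1/(4m)$. By (13) and (14), the remainders therefore contribute at most

$$k\cdot2\tau\cdot4m\cdot2\delta G\le\tau G/2$$

in absolute value. Moving the other positions changes the result by at most $\tau u_i/m$, by (9). The change in $D_{i+1}$ is also at most $\tau u_i/m$.

By (11), the derivative of $R$ along $v_i$ is $(4/m^2)$-Lipschitz along $v_i$. Use the scores $a^{i,\pm}$ at $\eta\pm hv_i$ and apply (15):

$$V(\eta+hv_i)+V(\eta-hv_i)-2V(\eta)\le6\delta G-\frac{2h\tau}m\Big(G_i-\frac G2-\frac{2u_i}m\Big)+h^2.$$

Average over $i$, using (12), $\sum_iu_i\le1/2$ and $h\tau/m=12\delta$. This yields

$$6\delta G\le\frac{24\delta}{m^2}+49h^2.$$

Consequently,

$$\varepsilon\le\delta G\le\frac{4\delta}{m^2}+18816\,km^2\delta^2\le\frac{5\delta}{m^2}.$$

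Applying (10) to the scorer $a$ now gives $\delta/m\le\delta/(2m)+B\sqrt{5\delta}/m$. Thus $B\ge\sqrt{\delta/20}$, and the claim follows from $m\le11A$. □

## 5. Conclusions

In terms of worst-case regret, a univariate loss gives up only a constant factor against any normalized convex loss on pairs, or on lists of fixed length, applied to per-instance predictions. Bipartite ranking thus differs from prediction problems with finitely many decisions: neither nonsmooth losses nor high-dimensional predictions yield a linear bound. Longer lists do yield one down to accuracy of order $1/k$, with a loss that is nearly as cheap per example as a univariate one.

Our results concern population regret relative to all predictors. They do not compare losses on a restricted model class or a finite sample, and the constants have not been optimized. One quantitative question remains open. Without condition (9), we have only located the best coefficient of $\sqrt\varepsilon$ between the orders $k^{-2}$ and $k^{-1/2}$.
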